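# A Tight Guarantee for a Single Hourly Price under Fluctuating Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker sells her time by the hour and loses the requests that arrive while she is busy. She faces finitely many job types whose hourly valuations share one distribution. Kamble (2018) proved that a single hourly price is optimal when arrivals are homogeneous Poisson. I extend this theorem to non-stationary and dependent arrivals that have a stochastic intensity, do not react to prices, and offer a load with a long-run distribution of finite mean. Define $h$ so that the busiest fraction $h$ of time brings the fraction $1-h$ of the work. Then one constant price earns at least $h/(1-h)$ of the optimum over all type-dependent and history-dependent pricing policies. For every load distribution of mean one, this is the exact worst case over arrival processes, durations and valuations. In particular, a single price is optimal whenever the total load is constant, and the tight guarantee is $1/\sqrt\kappa$ when the load varies within a factor $\kappa$. The guarantee extends to non-increasing integrable discount functions. Finally, for periodic Poisson arrivals with bounded rates and risk-neutral customers, one time-of-use tariff shared by all types is optimal for generalized Pareto valuations. It earns at least 38% of the optimum for regular valuations.

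*Key words:* on-demand services, reusable resources, static pricing, non-stationary demand

## 1. Introduction

A freelancer on a labor platform usually displays one hourly rate, whatever the length of the job and the state of the market. Kamble (2018) justified this practice. If each type of job arrives as a homogeneous Poisson process, and all types have the same distribution of hourly valuations, then type-specific rates earn no more than a common rate. He also showed by example that the conclusion can fail under other arrival processes or non-exponential discounting.

Those examples leave open how large the loss can be. The question matters because real demand has busy seasons and bursts, and its mix of long and short jobs changes over time. In this paper, I determine the worst-case loss for arrival processes that have a stochastic intensity and are unaffected by prices.

The answer involves the *load*, which is the expected number of hours of work requested per hour, given the past. Rank the instants of time by their load, and let $h$ be the number for which the busiest fraction $h$ of time brings the fraction $1-h$ of the work.

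The *first* contribution is that a single constant price earns at least $h/(1-h)$ of the optimal earnings (Theorem 1). The benchmark may vary its prices with the type, the time and the entire history. The common valuation distribution needs only a finite mean.

***Example.*** *If the total load is constant, then $h=1/2$ and a single price is optimal, however erratically the mix of jobs changes. This case contains Kamble's theorem. If the busiest 40% of hours bring 60% of the work, a single price earns at least two thirds of the optimum. If demand follows an 80/20 rule, it earns at least a quarter.*

The *second* contribution is that the guarantee is tight for every load distribution of mean one (Theorem 2). Rescaling the load does not change $h$, so this covers every shape of distribution. The hard markets have deterministic valuations and history-dependent arrival rates. In them, the gap is attained by one constant price per type, so the whole loss can come from the refusal to discriminate. When the load varies within a factor $\kappa$, the worst-case ratio is exactly $1/\sqrt\kappa$. This order persists for periodic Poisson arrivals with uniform valuations (Proposition 3).

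The *third* contribution is a remedy for periodic Poisson demand with risk-neutral customers. The worker posts in advance a price for each hour of the season, and whoever uses that hour pays that price. Such a tariff is optimal for generalized Pareto valuations, which include the exponential and the uniform on $[0,\bar v]$. It earns at least half of the optimum under a monotone hazard rate, and at least $(3-\sqrt5)/2$ of it under regularity, however strong the seasons are (Theorem 3).

Section 2 contains the model and the guarantee, and Section 3 proves tightness. Section 4 treats teams, queues and seasonal demand. Section 5 studies time-of-use tariffs, and Section 6 discusses limitations.

### 1.1. Related work

Apart from Kamble (2018), the closest work is Kash, Key and Suksompong (2017). They study one server in slotted time with i.i.d. requests, and show that one price per slot earns a tight half of the revenue of length-dependent prices. Arrivals at fixed instants have no intensity, so neither their model nor mine contains the other.

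A second line compares static and dynamic prices for several units under homogeneous Poisson demand. See Levi and Radovanović (2010), Besbes, Elmachtoub and Sun (2022), and, for queues, Bergquist and Elmachtoub (2023). Elmachtoub and Shi (2023) prove that one static price per class earns $15/19$ of the dynamic optimum under regularity, and $N/(2N-1)$ of it with $N$ units and irregular valuations. With one unit, static prices are optimal in their model. Their analysis uses the insensitivity of the Erlang loss system, which fails when arrival rates vary (Davis, Massey and Whitt 1995). I know of no earlier tight guarantee for a single hourly price in terms of the distribution of a fluctuating load.

Chawla et al. (2017) show that time-of-use prices give nearly optimal welfare when capacity is large. Chawla, Miller and Teng (2017) price bundles of time slots and compare welfare with the offline optimum. Boodaghians et al. (2019) compute revenue-optimal menus for one server, with prices that depend on job length and server state. Section 5 instead concerns the revenue of one additive tariff at unit capacity, measured against the best online policy.

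Several ingredients are borrowed. Inequality (3) is the linearization that Kamble uses for heterogeneous customers. The number $1-h$ is the $k$-index of the load's Lorenz curve (Ghosh, Chattopadhyay and Chakrabarti 2014). Splitting a payment into a base charge and a surplus comes from prophet inequalities (Samuel-Cahn 1984; Feldman, Gravin and Lucier 2015), and Rusmevichientong, Sumida and Topaloglu (2020) use a related opportunity-cost argument for reusable products. The demand curves whose monopoly price is affine in cost go back to Bulow and Pfleiderer (1983).

## 2. A single hourly price

There is one worker, initially idle, and a finite set of job types. Requests form a marked point process on a filtered probability space, and this process does not depend on the worker's prices. Type $k$ has a predictable intensity $\lambda_k(t)$. A type $k$ request has a duration $S_k\sim G_k$ with mean $1/\mu_k\in(0,\infty)$ and an hourly valuation $v\sim F$. These are independent of each other and of the past.

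Formally, if request $i$ has time $t_i$, type $k_i$, duration $s_i$ and valuation $v_i$, then every non-negative predictable $H$ satisfies

$$
\mathrm E\sum_i H(t_i,k_i,s_i,v_i)=\mathrm E\int_0^\infty\sum_k\lambda_k(t)\iint H(t,k,s,v)\,G_k(ds)F(dv)\,dt. \tag{1}
$$

This is the usual notion of an intensity kernel (Brémaud 1981). It covers time-varying Poisson, Markov-modulated and self-exciting arrivals, as well as renewal arrivals whose interarrival times have a density.

An hourly service cost can be subtracted from all prices and valuations, so I set it to zero. I assume that $F$ has a finite mean and that $\mathrm P(v>0)>0$, and I write $\overline F(p)=\mathrm P(v\ge p)$.

A *policy* is a family of predictable hourly prices $p_k(t)\ge0$. A request is served if the worker is idle and the valuation is at least the quoted price. Otherwise it is lost. Payments accrue at the quoted rate during service.

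Consider the expected earnings over $[0,T]$ divided by $T$. Let $\mathcal R(p)$ be their lower limit under the constant price $p$. Let $\mathcal R^*$ be the supremum of their upper limit over all policies.

Define the loads $\rho_k(t)=\lambda_k(t)/\mu_k$ and $\rho(t)=\sum_k\rho_k(t)$. For a process $Y$, write

$$
\langle Y\rangle=\frac1T\,\mathrm E\int_0^TY(t)\,dt,
$$

and let $o(1)$ refer to $T\to\infty$. I assume that the market has a *load distribution*. This is the law of a random variable $X\ge0$ with mean $m\in(0,\infty)$ such that

$$
\langle\rho\rangle\to m\qquad\text{and}\qquad\langle\min(\rho,z)\rangle\to\mathrm E\min(X,z)\quad\text{for all }z>0.
$$

Every stationary or periodic load with a finite positive mean has one. It follows that $\langle\max(\rho,z)\rangle\to\mathrm E\max(X,z)$.

There need not be any renewal cycles, so I work with a balance equation. Fix a policy. Let $I(t)$ indicate that the worker is idle just before $t$, let $B_k(t)$ indicate that she is serving type $k$, and put $q_k(t)=\overline F(p_k(t))$. For a bounded measurable function $f\ge0$, let

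$$
A_kf(t)=\mu_k\,\mathrm E\int_t^{t+S_k}f(u)\,du
$$

be the average of $f$ over a type $k$ job that starts at $t$.

**Lemma 1.** *Under every policy, $\langle fB_k\rangle=\langle I\rho_kq_kA_kf\rangle+o(1)$. In particular,*

$$
\langle 1-I\rangle=\Big\langle I\sum_k\rho_kq_k\Big\rangle+o(1). \tag{2}
$$

*The expected earnings per hour over $[0,T]$ are at most $\langle I\sum_k\rho_kq_kp_k\rangle$, with equality up to $o(1)$ if the prices are bounded.*

*Proof.* By (1), the expected integral of $f$ over the type $k$ jobs accepted in $[0,T]$ is $T\langle I\rho_kq_kA_kf\rangle$. Likewise, the expected total payment of all jobs accepted in $[0,T]$ is $T\langle I\sum_k\rho_kq_kp_k\rangle$.

These amounts exceed the amounts accrued by time $T$ only through the one job that may be unfinished at $T$. Its duration is at most $D_T$, the longest duration requested in $[0,T]$. For every $\epsilon>0$, (1) gives

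$$
\mathrm E D_T\le\epsilon T+T\langle\rho\rangle\max_k\mu_k\,\mathrm E\big[S_k\mathbf 1_{\{S_k>\epsilon T\}}\big].
$$

The maximum tends to zero, so $\mathrm ED_T=o(T)$. ∎

For $z>0$, define

$$
\eta(z)=\max_{p\ge0}\frac{p\overline F(p)}{1+z\overline F(p)},
$$

and let $p_z$ be a maximizer. One exists because $\overline F$ is upper semicontinuous and $p\overline F(p)\to0$. This is Kamble's optimal price for a homogeneous Poisson market with load $z$. By definition,

$$
p\overline F(p)\le\eta(z)\big(1+z\overline F(p)\big)\qquad\text{for all }p\ge0. \tag{3}
$$

It remains to choose $z$. Let $Q$ be the non-decreasing quantile function of $X$, and define $h$ by

$$
\int_0^{1-h}Q(u)\,du=hm. \tag{4}
$$

The left side minus the right side is continuous and strictly decreasing in $h$. It is positive at $0$ and non-positive at $1/2$. Hence (4) has a unique solution, which lies in $(0,1/2]$. Put

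$$
\theta=\frac h{1-h},\qquad z^*=Q(1-h).
$$

Equation (4) implies that $z^*>0$. I can now state the main result.

**Theorem 1.** *For every $z>0$,*

$$
\mathcal R(p_z)\ge\eta(z)\,\mathrm E\min(X,z)\qquad\text{and}\qquad\mathcal R^*\le\eta(z)\,\mathrm E\max(X,z).
$$

*In particular, $\mathcal R(p_{z^*})\ge\theta\,\mathcal R^*$.*

*Proof.* Under the constant price $p_z$, put $q=\overline F(p_z)$. Checking the cases $I=0$ and $I=1$ shows that

$$
I\rho\ge\min(\rho,z)-z(1-I).
$$

Substituting this in (2) gives $(1+zq)\langle1-I\rangle\ge q\langle\min(\rho,z)\rangle+o(1)$. The earnings per hour are $p_z\langle1-I\rangle$, and the first inequality follows.

Now take any policy. By Lemma 1, then (3), then (2), its earnings per hour are at most

$$
\begin{aligned}
\eta(z)\Big\langle I\sum_k\rho_k(1+zq_k)\Big\rangle
&=\eta(z)\big\langle I\rho+z(1-I)\big\rangle+o(1)\\
&\le\eta(z)\langle\max(\rho,z)\rangle+o(1).
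\end{aligned}
$$

This proves the second inequality.

Finally, $Q\le z^*$ on $(0,1-h)$ and $Q\ge z^*$ on $(1-h,1)$. So (4) gives

$$
\mathrm E\min(X,z^*)=h(m+z^*),\qquad\mathrm E\max(X,z^*)=(1-h)(m+z^*). \tag{5}
$$

The ratio of these two quantities is $\theta$. ∎

The worker can therefore price as if demand were Poisson with load $z^*$. She needs to know only $F$ and the load distribution.

**Corollary 1.**

1. *If $X$ is constant, a single hourly price is optimal among all policies.*
2. *If $a\le X\le\kappa a$ for some $a>0$, then $\theta\ge1/\sqrt\kappa$.*
3. *If $X$ has coefficient of variation $\sigma$, then $\theta+1/\theta\le2+\sigma^2$. Hence $\theta\ge\max\{1-\sigma,\ 1/(2+\sigma^2)\}$.*

*Proof.* By (4), the average of $Q$ is $\theta m$ on $(0,1-h)$ and $m/\theta$ on $(1-h,1)$. In part 2 the ratio of these averages is at most $\kappa$, so $\theta^{-2}\le\kappa$. Part 1 is the case $\kappa=1$. For part 3, Jensen's inequality on the two intervals gives

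$$
1+\sigma^2\ge(1-h)\theta^2+h\theta^{-2}=\theta-1+1/\theta.
$$

Consequently $(1-\theta)^2\le\theta\sigma^2\le\sigma^2$ and $1/\theta\le2+\sigma^2$. ∎

### 2.1. Discounted earnings

Let $w\ge0$ be a non-increasing discount function, normalized so that $\int_0^\infty w=1$. Earnings accrued at time $t$ now receive weight $w(t)$. Where $w(t)>0$, define the discounted loads

$$
\rho_k^w(t)=\frac{\lambda_k(t)}{w(t)}\,\mathrm E\int_t^{t+S_k}w(u)\,du.
$$

Let $X^w=\sum_k\rho^w_k(\tau)$, where $\tau$ is an independent time with density $w$. No long-run load distribution is needed here.

**Proposition 1.** *If $0<\mathrm EX^w<\infty$, then Theorem 1 and Corollary 1 hold for expected discounted earnings, with $X^w$ in place of $X$.*

*Proof.* Redefine $\langle Y\rangle=\mathrm E\int_0^\infty wY$. By (1), we have $\langle1-I\rangle=\langle I\sum_k\rho_k^wq_k\rangle$, and the discounted earnings equal $\langle I\sum_k\rho_k^wq_kp_k\rangle$. These identities replace Lemma 1, and the remaining steps are unchanged. ∎

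For instance, let arrivals be homogeneous Poisson, and let $w(t)$ be proportional to $\exp(-\int_0^t\gamma(u)\,du)$ with $0<\gamma_1\le\gamma(u)\le\gamma_2$. Then $X^w$ lies between $\hat\rho(\gamma_2)$ and $\hat\rho(\gamma_1)$, where

$$
\hat\rho(\gamma)=\frac1\gamma\sum_k\lambda_k\big(1-\mathrm Ee^{-\gamma S_k}\big).
$$

Since $\gamma\hat\rho(\gamma)$ is increasing, these endpoints differ by a factor of at most $\gamma_2/\gamma_1$. A single price thus earns at least $\sqrt{\gamma_1/\gamma_2}$ of the optimum. The case $\gamma_1=\gamma_2$ gives Kamble's result for exponential discounting.

## 3. Tightness of the guarantee

The proof of Theorem 1 suggests what a hard market looks like. The single price should keep the worker busy exactly when the load is high. A better policy should keep her busy exactly when it is low.

The construction below achieves both. A job that arrives in a quiet spell starts a rush lasting as long as that job. A job that arrives in a rush is much longer, and it starts a quiet spell of its own length. A worker who accepts everything takes jobs of the first kind and so misses those of the second.

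**Theorem 2.** *Let $\nu$ be any distribution on $[0,\infty)$ with mean one, let $\theta$ be computed from $\nu$, and let $\epsilon>0$. There is a market with load distribution exactly $\nu$, with deterministic durations, and with all valuations equal to one, in which*

$$
\sup_p\mathcal R(p)\le(\theta+\epsilon)\,\mathcal R^{\mathrm{type}}.
$$

*Here $\mathcal R^{\mathrm{type}}>0$ is the lower long-run earning rate of a policy that uses one constant price for each type.*

*Proof.* Fix integers $n\ge2$ and $M\ge2$, and let $J=2n-1$. For $j=0,\dots,J$ and $u\in(0,1)$, set

$$
Q_j(u)=\begin{cases}Q((1-h)u)&\text{if $j$ is even},\\ Q(1-h+hu)&\text{if $j$ is odd}.\end{cases}
$$

Extend $Q_j$ with period one, giving it the value $Q_j(1/2)$ at the integers. By (4), its mean $a_j$ is $\theta$ for even $j$ and $1/\theta$ for odd $j$.

*The market.* The types are $1,\dots,J+1$. Their durations are $d_j=M^j$ for $j\le J$ and $d_{J+1}=1$. The market has modes $0,\dots,J$ and starts in mode $0$. Let $C_j(t)$ be the total time spent in mode $j$ up to time $t$. The rules are as follows.

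- In mode $j$ only type $j+1$ arrives, with intensity $Q_j(C_j(t))/d_{j+1}$. The load is therefore $Q_j(C_j(t))$.
- A request of type $j\le J$, whether served or not, moves the market from mode $j-1$ to mode $j$. The market returns to mode $j-1$ once $C_j$ has advanced by $d_j$. The clock $C_j$ pauses during visits to higher modes.
- Requests of type $J+1$ do not change the mode.

The integrated intensity over $[0,T]$ is at most $(T+1)\sum_ja_j$, so the process does not explode. It does not depend on the worker's prices.

*The load distribution.* For $j<J$, let $N_{j+1}(T)$ count the type $j+1$ requests up to time $T$. At most one of them has not yet received its $d_{j+1}$ units of time in mode $j+1$. By (1),

$$
\begin{aligned}
\mathrm EC_{j+1}(T)&=d_{j+1}\mathrm EN_{j+1}(T)+O(1)\\
&=\mathrm E\int_0^{C_j(T)}Q_j(u)\,du+O(1)=a_j\,\mathrm EC_j(T)+O(1),
\end{aligned}\tag{6}
$$

where the errors are bounded in $T$. Since $\sum_jC_j(T)=T$, the limits $\tau_j=\lim\mathrm EC_j(T)/T$ exist and satisfy $\tau_{j+1}=a_j\tau_j$. Thus

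$$
\tau_j=\frac{1-h}n\ \text{ for even }j,\qquad\tau_j=\frac hn\ \text{ for odd }j.
$$

On its own clock, the load in mode $j$ cycles through $Q_j$. The load distribution is therefore the mixture of the laws of $Q_0$ and $Q_1$ with weights $1-h$ and $h$, which is $\nu$. Writing $Z_j(t)$ for the indicator of mode $j$, (6) also gives

$$
\langle\rho Z_j\rangle\to\tau_{j+1}\qquad(j<J). \tag{7}
$$

*Jobs nearly coincide with their modes.* Keep $n$ fixed. Write $x\approx y$ if $\limsup_{T\to\infty}|x-y|$ tends to zero as $M\to\infty$. Call an instant *mismatched* if the worker is serving a type $j\le J$ outside mode $j$, or type $J+1$ outside mode $J$. There are three cases.

- A job of type $j<J$ runs entirely in mode $j$ unless a type $j+1$ request arrives during the next $d_j$ units of the clock $C_j$. Since $d_j$ is an integer, the conditional probability of this is at most $a_jd_j/d_{j+1}\le1/(\theta M)$.
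- A job of type $J$ always runs entirely in mode $J$.
- Jobs of type $J+1$ cause at most one mismatched hour per exit from mode $J$. There are at most $T/M^J$ such exits by time $T$.

The jobs accepted by time $T$ have total duration at most $T+M^J$. Under any policy, the expected mismatched time in $[0,T]$ is therefore at most

$$
\frac{T+M^J}{\theta M}+\frac T{M^J}.
$$

Let $\beta_j=\langle(1-I)Z_j\rangle$ be the fraction of time spent busy in mode $j$. The bound above shows that

$$
\beta_0\approx0,\qquad\beta_j\approx\langle B_j\rangle\quad(1\le j<J). \tag{8}
$$

Also, an indicator process $Y$ with $\langle Y\rangle\approx0$ satisfies $\langle\rho Y\rangle\approx0$. Indeed, $\langle\rho Y\rangle\le y\langle Y\rangle+\langle(\rho-y)^+\rangle$ for every $y>0$. The last term converges to $\mathrm E(X-y)^+$, which does not depend on $M$ and vanishes as $y\to\infty$.

Suppose that $j<J$ and that the policy always quotes type $j+1$ a price of at most one. Lemma 1 gives $\langle B_{j+1}\rangle=\langle\rho IZ_j\rangle+o(1)$. Together with (7) and the preceding paragraph, this yields

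$$
\beta_j\approx0\ \Longrightarrow\ \langle B_{j+1}\rangle\approx\tau_{j+1},
\qquad
\beta_j\approx\tau_j\ \Longrightarrow\ \langle B_{j+1}\rangle\approx0. \tag{9}
$$

*The two policies.* A single price above one earns nothing. All single prices in $[0,1]$ accept the same jobs. For these prices, applying (8) and (9) alternately gives

$$
\beta_0\approx0,\quad\beta_1\approx\tau_1,\quad\beta_2\approx0,\quad\dots,\quad\beta_{J-1}\approx0.
$$

The odd modes occupy the fraction $h$ of time. Hence $\limsup_{M\to\infty}\sup_p\mathcal R(p)\le h$.

Now quote the price one to types $2,4,\dots,J-1$ and the price two to all other types. No odd type is served, so (8) gives $\beta_j\approx0$ for odd $j<J$. By (9), the earnings per hour are

$$
\langle B_2\rangle+\langle B_4\rangle+\dots+\langle B_{J-1}\rangle\approx\frac{(n-1)(1-h)}n.
$$

As $M\to\infty$, the ratio of the two earning rates has upper limit at most $\theta n/(n-1)$. Choosing first $n$ and then $M$ large completes the proof. ∎

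Consider the distribution that takes the values $\theta$ and $1/\theta$ with probabilities $1/(1+\theta)$ and $\theta/(1+\theta)$. It has mean one and $h=\theta/(1+\theta)$. It also satisfies $\kappa=\theta^{-2}$ and $2+\sigma^2=\theta+1/\theta$. So the bounds $\theta\ge1/\sqrt\kappa$ and $\theta+1/\theta\le2+\sigma^2$ in Corollary 1 both give exact worst cases.

Moreover, (4) shows that $h=1/2$ only if $X$ is constant. Among load distributions of mean one, the constant load is thus the only one for which a single price is optimal in every market.

## 4. Related settings

### 4.1. Teams and queues

Suppose that $N$ workers share the requests. A customer is quoted a price on arrival, and she is never served if her valuation is below it. If she accepts and some worker is idle, she is served at once. If all workers are busy, she leaves or waits according to an arbitrary rule. Service is never interrupted. Define $\mathcal R(p)$ and $\mathcal R^*$ for this system as before.

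**Proposition 2.** *For every $N$ and every waiting rule, $\mathcal R(p_{z^*/N})\ge h\,\mathcal R^*$.*

*Proof.* Put $y=z^*/N$, $\eta=\eta(y)$ and $q=\overline F(p_y)$. Under the price $p_y$, let $B$ be the number of busy workers, and let $I$ indicate that some worker is idle.

Count only the jobs that are served at once. At most $N$ of them are unfinished at time $T$, so the proof of Lemma 1 gives $\langle B\rangle\ge q\langle I\rho\rangle+o(1)$. Also $I\rho\ge\min(\rho,z^*)-yB$ at almost every time. As in Theorem 1, and using (5), we get $\mathcal R(p_y)\ge\eta h(m+z^*)$.

Under any policy, an hour sold at price $p$ earns at most $\eta y+(p-\eta y)^+$. The first term contributes at most $N\eta y=\eta z^*$ per hour. By (3), $\overline F(p)(p-\eta y)^+\le\eta$, so by (1) the second term contributes at most $\eta\langle\rho\rangle$. Hence $\mathcal R^*\le\eta(m+z^*)$. ∎

I do not claim that this bound is tight for each $N$. For homogeneous Poisson arrivals without waiting it equals $1/2$, which is the limit of the bound $N/(2N-1)$ of Elmachtoub and Shi (2023).

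### 4.2. Seasonal demand

Call a market *seasonal* if its intensities are deterministic, bounded and periodic with a common period. Its arrivals are then Poisson. The market in Theorem 2 is not seasonal, because it reacts to its own arrivals. Nevertheless, the order $1/\sqrt\kappa$ cannot be improved for seasonal markets, even if the worker may revise her common rate at every instant.

**Proposition 3.** *For every $\kappa\ge4$ there is a seasonal market with the following properties. It has two types in fixed proportions, valuations uniform on $[0,1]$, and a load that varies by the factor $\kappa$. Every policy with $p_1(t)=p_2(t)$ earns at most $6/\sqrt\kappa$ per hour in the long run. One constant price per type earns more than $1/9$.*

*Proof.* Let $\delta=1/\sqrt\kappa\le1/2$. Long jobs last $1/2$ and short jobs last $\delta$. Each type has load $1/\delta$ during the peaks $[i,i+\delta)$, for $i=0,1,\dots$, and load $\delta$ at all other times.

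Suppose that both types always receive the same quote. Their loads are equal, so by Lemma 1 they occupy equal fractions of the worker's time, up to $o(1)$. Short jobs accepted during a peak lie within $[i,i+2\delta]$. Short jobs requested outside the peaks bring at most $\delta$ expected hours of work per period. Each type therefore occupies at most the fraction $3\delta$ of time. No customer pays more than one per hour, so the earning rate is at most $6\delta$.

Now price short jobs at $2$ and long jobs at $1/2$. The worker is busy at time $i$ only if a paying long job arrived in the preceding half hour. This has probability at most $\delta/2\le1/4$. Independently, the peak brings a paying long job with probability $1-1/e$. That job pays $1/4$ and ends within the period. The earning rate is thus at least $\frac3{16}(1-1/e)>1/9$. ∎

## 5. Time-of-use prices for seasonal demand

In Proposition 3, a common quote fails because short jobs booked in a peak use up scarce hours, while long jobs mostly use hours that would have gone unsold. This suggests attaching the price to the hour of use.

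A *tariff* is a bounded measurable function $P\ge0$ with the period of the market. A job that runs over $[t,t+s]$ pays $\int_t^{t+s}P$, whatever its type. Customers are risk neutral and know their duration only through their type. A type $k$ customer arriving at time $t$ therefore accepts if $v\ge A_kP(t)$. By Lemma 1, the tariff has the same long-run earnings as the policy $p_k=A_kP$. A constant tariff is a single hourly price.

For $y\ge0$, let

$$
g(y)=\sup_{p\ge0}\overline F(p)(p-y)
$$

be the monopoly profit at cost $y$. This function is non-negative, non-increasing and 1-Lipschitz. Let $p_0$ maximize $p\overline F(p)$. The next lemma, proved in the Appendix, supplies an opportunity cost for each hour.

**Lemma 2.** *Every seasonal market has a bounded periodic function $\pi\ge0$ such that, for all $t$,*

$$
\pi(t)=\sum_k\rho_k(t)\,g\big(A_k\pi(t)\big). \tag{10}
$$

**Theorem 3.** *Consider a seasonal market, and let $\pi$ be as in Lemma 2.*

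1. *Suppose that $\overline F(p)=\overline F(0)(1+\xi p/b)_+^{-1/\xi}$ for $p\ge0$, where $b>0$ and $\xi<1$. The case $\xi=0$ means $\overline F(0)e^{-p/b}$. Then the tariff $(b+\pi)/(1-\xi)$ earns $\mathcal R^*$.*
2. *If $\overline F$ is log-concave on $[0,\infty)$, then the tariff $(p_0+\pi)/2$ earns at least $\mathcal R^*/2$.*
3. *If $p\overline F(p)$ is non-increasing on $[p_0,\infty)$, then the tariff $\alpha p_0+(1-\alpha)\pi$ earns at least $\alpha\mathcal R^*$, where $\alpha=(3-\sqrt5)/2>0.38$.*

Part 2 covers distributions with a non-decreasing hazard rate. Part 3 covers the regular distributions of Myerson (1981).

*Proof.* Put $y_k=A_k\pi$, and let $\bar\pi$ be the mean of $\pi$ over a period. For any policy and any constant $c\in(0,1]$, Lemma 1 with $f=\pi$ gives

$$
\Big\langle I\sum_k\rho_kq_kp_k\Big\rangle
=\Big\langle I\sum_k\rho_kq_k(p_k-cy_k)\Big\rangle+c\,\langle(1-I)\pi\rangle+o(1). \tag{11}
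$$

Take $c=1$. By (10), the first term on the right is at most $\langle I\pi\rangle$. Hence $\mathcal R^*\le\bar\pi$.

Next, let $\ell$ be an affine function with non-negative coefficients such that

$$
\overline F(\ell(y))\big(\ell(y)-cy\big)\ge c\,g(y)\qquad\text{for all }y\ge0. \tag{12}
$$

Averaging commutes with affine maps, so the tariff $\ell(\pi)$ has $p_k=\ell(y_k)$. By (10) and (12), the first term on the right of (11) is then at least $c\langle I\pi\rangle$. The tariff thus earns at least $c\bar\pi\ge c\mathcal R^*$. It remains to verify (12) in each case.

*Part 1.* Take $c=1$ and $\ell(y)=(b+y)/(1-\xi)$. Where $\overline F>0$, the derivative of $\overline F(p)(p-y)$ has the sign of $b+y-(1-\xi)p$. So $\ell(y)$ is a maximizer whenever $\overline F(\ell(y))>0$. Otherwise $\xi<0$ and $y\ge b/|\xi|$, and both sides of (12) are zero.

*Part 2.* Take $c=1/2$ and $\ell(y)=(p_0+y)/2$. Log-concavity gives $\overline F(0)\overline F(y+x)\le\overline F(y)\overline F(x)$ for $x\ge0$. Therefore

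$$
g(y)=\sup_{x\ge0}x\overline F(y+x)\le\overline F(y)\,\frac{p_0\overline F(p_0)}{\overline F(0)}\le p_0\overline F(y).
$$

Also $g(y)\le g(0)=p_0\overline F(p_0)$. Since $\ell(y)\le\max(p_0,y)$, we get $g(y)\le p_0\overline F(\ell(y))$, which is (12).

*Part 3.* Take $c=\alpha$ and $\ell(y)=\alpha p_0+(1-\alpha)y$. The identity $1-2\alpha=\alpha(1-\alpha)$ gives

$$
\ell(y)-\alpha y=\alpha\big(p_0+(1-\alpha)y\big)\ge\alpha\max\{p_0,\ell(y)\}.
$$

If $y\le p_0$, then $\ell(y)\le p_0$, so $g(y)\le p_0\overline F(p_0)\le p_0\overline F(\ell(y))$. If $y>p_0$, then $p_0\le\ell(y)\le y$, so

$$
g(y)\le\sup_{p\ge y}p\overline F(p)\le\ell(y)\overline F(\ell(y)).
$$

In both cases (12) follows. ∎

In particular, the tariff $(1+\pi)/2$ is optimal in the market of Proposition 3. Among smooth, strictly regular distributions, exact optimality requires the tail above the monopoly price to be generalized Pareto.

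**Proposition 4.** *Let $F$ be concentrated on $(0,\bar v)$, where $\bar v\le\infty$, with a continuous positive density $F'$. Suppose that $\varphi(p)=p-\overline F(p)/F'(p)$ is strictly increasing. If every seasonal market with valuations $F$ has a tariff that earns $\mathcal R^*$, then $\varphi$ is affine on $(p_0,\bar v)$.*

*Proof.* For $y\in(0,\bar v)$, the first-order condition shows that $g(y)$ is attained only at $p(y)=\varphi^{-1}(y)$. This function is continuous and maps $(0,\bar v)$ onto $(p_0,\bar v)$.

Fix $y',y''\in(0,\bar v)$. Let $\pi$ have period four, with value $y'$ on $[0,2)$ and $y''$ on $[2,4)$. Let types $1$ and $2$ have durations $1$ and $2$, and put $y_k=A_k\pi$. Choose the loads

$$
\rho_1=\rho_2=\frac{\pi}{g(y_1)+g(y_2)}.
$$

They are positive and bounded, and (10) holds. By (11) with $c=1$, the policy $p_k=p(y_k)$ earns $\bar\pi$. By the same identity, a tariff $P$ falls short of $\bar\pi$ by $\langle I\sum_k\rho_k\Delta_k\rangle+o(1)$, where

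$$
\Delta_k=g(y_k)-\overline F(A_kP)(A_kP-y_k)\ge0.
$$

Each $\Delta_k$ is deterministic and periodic. Also $\mathrm EI(t)$ is bounded away from zero, because the worker is idle whenever no request has arrived for two hours. An optimal tariff must therefore have $A_kP=p(y_k)$ almost everywhere, and hence everywhere by continuity.

The identity $2A_2P(1)=A_1P(1)+A_1P(2)$ now reads

$$
2p\Big(\frac{y'+y''}2\Big)=p(y')+p(y'').
$$

A continuous function with this property for all $y',y''$ is affine, and so is its inverse. ∎

## 6. Discussion and future directions

**Extensions.** The filtration may contain more than the arrival history. If arrivals are Poisson given a random path of rates, it may reveal that whole path at time zero. Theorem 1 then compares a single price with a worker who forecasts all future demand rates perfectly. The theorem also covers a misestimated $z^*$, since any $z>0$ secures the fraction $\mathrm E\min(X,z)/\mathrm E\max(X,z)$.

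**Applicability.** Like Kamble's theorem, all the results assume a common distribution of hourly valuations. They also require an arrival intensity, which excludes batches and requests at predetermined instants. The arrival process must not respond to prices, because the proof of Theorem 1 compares two policies on the same load.

**Future directions.** Theorem 2 uses a point mass of valuations and history-dependent intensities. For atomless valuations, or for seasonal markets, Corollary 1 and Proposition 3 determine the worst case only up to a constant factor. I also do not know whether the constants in parts 2 and 3 of Theorem 3 are the best possible.

## Appendix. Proof of Lemma 2

Work in the space of periodic functions that are square integrable over a period. Let $\mathcal C$ be the closed, bounded, convex set of those $f$ with $0\le f\le g(0)\sup_t\rho(t)$. Define

$$
\Phi(f)=\sum_k\rho_k\,g(A_kf).
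$$

Since $0\le g\le g(0)$, the map $\Phi$ sends $\mathcal C$ into itself.

We can write

$$
A_kf(t)=\int_0^\infty f(t+u)\,\mu_k\mathrm P(S_k>u)\,du.
$$

The kernel is integrable, so the Fourier multipliers of $A_k$ tend to zero by the Riemann–Lebesgue lemma. Hence $A_k$ is a compact operator. Because $g$ is Lipschitz and the loads are bounded, $\Phi$ is continuous and $\Phi(\mathcal C)$ is relatively compact.

Schauder's theorem states that a continuous self-map of a non-empty closed convex subset of a Banach space has a fixed point if its image is relatively compact. So $f=\Phi(f)$ almost everywhere for some $f\in\mathcal C$. The value $A_kf(t)$ is defined at every $t$ and is unaffected by changing $f$ on a null set. Therefore $\pi=\Phi(f)$ satisfies (10) at every $t$. ∎
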